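# On the Undecidability of Source-Channel Separation for Multiple Access Channels over Finite Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when separate source and channel coding is optimal for sending two correlated sources losslessly over a discrete memoryless multiple access channel. Optimality is measured in source symbols per channel use. Separation is known to hold for independent sources, and for additive channels over a finite field whose noise does not depend on the inputs. We show that the question is undecidable arbitrarily close to both cases. For one fixed source pair and one fixed (large) finite field, no algorithm can tell from the rational probabilities of an input-dependent additive noise whether separation holds. Nor can any single-letter test with bounded auxiliary alphabets.

We also give two positive results, for sources neither of which is a function of the other. First, whether separation holds is determined by what the encoders can do in a single channel use. Second, if an optimal separate scheme uses inputs of full support, then separation holds only when the sources are independent or when it already attains the cooperative bound.

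## 1 Introduction

Two encoders with correlated sources can sometimes gain by feeding their correlation into a multiple access channel instead of compressing it away. The binary adder channel of Cover, El Gamal and Salehi [2] is the standard example. Ray et al. [1] observed that the gain disappears when the inputs are added over a finite field and the noise is independent of them, and that it may return when the noise depends on the inputs. They gave two sufficient conditions for separation: the sources are independent, or cooperation between the encoders does not help. This leaves the basic question open. Given a source pair and a channel, does separation hold?

The performance of separate coding has a single-letter formula. One might therefore hope for a test of its optimality, even without a formula for the best joint code. In this paper, we show that there is no such test.

Our model has two encoders, i.i.d. sources on finite alphabets, a memoryless channel and lossless reconstruction. We say that separation holds when joint and separate codes reach the same number of source symbols per channel use. The main result, Theorem 4, concerns channels $Y=X_1+X_2+Z$ over a fixed finite field, with a fixed source pair of full support. Deciding from the rational pmfs $q(z|x_1,x_2)$ whether separation fails is equivalent to the halting problem. This remains so when the sources are nearly independent and the noise is nearly independent of the inputs. The field and the source alphabet are large, and we make no claim about binary alphabets.

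The reduction rests on a necessary and sufficient criterion for separation (Theorem 1), valid when neither source is a function of the other. The criterion involves one channel use but arbitrarily many source symbols. It becomes a single-letter test when an optimal separate scheme has inputs of full support (Theorem 2). For the general case, we build a source and a payoff for which every pair of encoders above a threshold must, up to a small error, scan a common list of source coordinates. The list spells a word, and the channel checks whether the word solves an instance of Post's correspondence problem.

Section 2 gives the two criteria. Section 3 reviews earlier work and states the results we use. Section 4 constructs the source and analyzes the encoders, and Section 5 constructs the channel. We conclude in Section 6. The longer proofs are in the appendices.

## 2 Separation for a given source-channel pair

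### 2.1 Separate, joint and cooperative rates

Logarithms are binary. Let $(U_1,U_2)$ be the source pair, and put
$$h=(H_0,H_1,H_2)=\big(H(U_1,U_2),\,H(U_1|U_2),\,H(U_2|U_1)\big).$$
Throughout, we assume that $H_1,H_2>0$.

In a $(k,n)$ code, encoder $i$ maps $U_i^k$ to $X_i^n$, and the decoder estimates both source blocks from $Y^n$. The *joint rate* $r_J$ is the supremum of the $r$ for which there are codes with $n\to\infty$, $k/n\ge r$ and vanishing error probability.

For a set $\mathcal T$ of triples, let $r(\mathcal T)$ be the supremum of the $r$ such that $rh\le v$ coordinatewise for some $v$ in the convex hull of $\mathcal T$. To an input pmf we attach the triple
$$\big(I(X_1,X_2;Y),\ I(X_1;Y|X_2),\ I(X_2;Y|X_1)\big).$$

- Product pmfs give the *separate rate* $r_S$. Their triples satisfy $v_0\le v_1+v_2$, while $H_0\ge H_1+H_2$. Hence $rh\le v$ exactly when the pentagon of $v$ meets the Slepian-Wolf region [3] scaled by $r$. So $r_S$ is the rate of Slepian-Wolf coding followed by multiple access coding.
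- Arbitrary joint pmfs give the *cooperative bound* $r_C$.

Separation *holds* if $r_J=r_S$. As in [6], the ratio $k/n$ is free; in [1] it equals one.

### 2.2 Necessary and sufficient criteria

A *protocol* on $m\ge0$ source symbols generates one input $X_1$ from $U_1^m$ and one input $X_2$ from $U_2^m$. Each encoder may use private randomness. The triple of the protocol is
$$\big(I(X_1,X_2;Y),\ I(X_1;Y|X_2,U_2^m),\ I(X_2;Y|X_1,U_1^m)\big).$$
Let $r_P=r(\mathcal T)$, where $\mathcal T$ consists of the triples of all protocols, for all $m$. The extra conditioning can only lower the last two entries, so $r_S\le r_P\le r_C$.

**Theorem 1** *We have $r_S\le r_J\le r_P$. Separation holds if and only if $r_P=r_S$.*

*Proof:* See Appendix 1. □

**Theorem 2** *Suppose that $r_S$ is attained by a mixture of product pmfs in which some pmf of full support has positive weight. Then separation holds if and only if the sources are independent or $r_C=r_S$.*

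*Proof:* See Appendix 1. □

Under this support condition, the two reasons for separation identified in [1] are the only ones. The rest of the paper shows what can happen without it.

## 3 Background and Preliminaries

### 3.1 Background

Cover, El Gamal and Salehi [2] give a single-letter sufficient condition for transmission and a multi-letter characterization. Dueck [4] shows that the single-letter condition is not necessary. The converse $r_J\le r_P$ is standard. It is the starting point of Kang and Ulukus [5], and the joint source-channel region of [1] is defined in the same spirit. Theorem 1 adds that this bound detects every case in which separation holds.

Sufficient conditions for separation are known for orthogonal channels [7], for finite-field channels [1], for modulo-additive channels with ergodic noise [8], and for several models with side information [6, 9]. Theorem 2 uses the first-order gain from weakly dependent inputs. Noorzad, Effros and Langberg [10] exploit the same effect for encoder cooperation.

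Determining the laws that protocols can generate is the problem of non-interactive simulation, which goes back to Witsenhausen [11]. Ghazi, Kamath and Sudan [12] and De, Mossel and Neeman [13] show that its approximate version is decidable. In particular, the supremum of $I(X_1,X_2;Y)$ over protocols can be computed to any accuracy. Our reduction must therefore control all protocols exactly, at arbitrarily small scales. Its first step is a variant of the theorem of Friedgut, Kalai and Naor [14], which we prove directly.

Encoding Post's problem in base expansions is a device from probabilistic automata [15]. Discounted planning problems show a similar contrast between approximate and exact questions [16]. In information theory, undecidability or uncomputability is known for channels with memory [17], for network coding [18] and for Gaussian networks [19]. Agarwal [20] excludes certain finite-letter formulas for channels with memory. These results concern capacity or solvability, and do not address separation.

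### 3.2 Preliminaries

We use the following coding theorem [2]. Suppose that some conditional pmfs $p(x_1|u_1)$ and $p(x_2|u_2)$ satisfy
$$H_0<I(X_1,X_2;Y),\qquad H_1<I(X_1;Y|X_2,U_2),\qquad H_2<I(X_2;Y|X_1,U_1).\tag{1}$$
Then the sources can be sent reliably at one symbol per channel use.

Let $\mathcal H\subset\{0,1\}^*$ be the halting set, and fix a Turing machine that accepts
$$\mathcal L=\{0x:x\in\mathcal H\}\cup\{1x0:x\in\{0,1\}^*\}.$$
The second part of $\mathcal L$ is needed only for Corollary 1. In the standard reduction to the modified Post correspondence problem [21, Section 8.5], only the first pair of words depends on the machine's input. After a fixed-length encoding of symbols by words over $\{1,2\}$, that reduction reads as follows.

**Lemma 1** *There are fixed nonempty words $\sigma_t,\tau_t\in\{1,2\}^*$, $1\le t\le N$, with the following property. For a nonempty input $x$, let $\sigma_{\rm in}$ encode $\#$ and let $\tau_{\rm in}$ encode $\#q_0x\#$, where $q_0$ is the initial state. Then $x\in\mathcal L$ if and only if*
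$$\sigma_{\rm in}\sigma_w=\tau_{\rm in}\tau_w\tag{2}$$
*for some $w\in\{1,\dots,N\}^*$. Here $\sigma_w$ and $\tau_w$ are the concatenations along $w$.*

We call such a word $w$ a *solution*.

## 4 Encoders That Follow a Word

### 4.1 The source

Fix a rational $\rho\in(0,1/16]$, and then a sufficiently small rational $s\in(0,1/48]$. How small $s$ must be depends only on $N$ and $\rho$.

For $0\le t\le N$, let $d_t=N+5+t$. These integers are distinct, at least $5$, and less than $2d_0$. Put $a_0=b_0=0$ and
$$a_t=s^{|\sigma_t|},\qquad b_t=s^{|\tau_t|}\qquad(1\le t\le N).$$
For a word $w$, let $a_w$ and $b_w$ be the products along $w$. Both equal $1$ for the empty word.

A *cell of kind $t$* is a pair $(V,V')$ generated as follows.

1. Draw $S$ uniformly from $[d_t]=\{1,\dots,d_t\}$.
2. With probability $\rho$ set $S'=S$. Otherwise draw $S'$ uniformly and independently.
3. Obtain $V$ by erasing $S$ with probability $a_t$, and $V'$ by erasing $S'$ with probability $b_t$. The erasures are independent of each other and of $(S,S')$.

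One source symbol consists of independent cells, one of each kind. Encoder 1 sees the $V$'s and encoder 2 sees the $V'$'s. The source alphabet $\mathcal U$ depends only on $N$. The source pmf is rational and strictly positive on $\mathcal U^2$. By data processing and convexity,
$$I(U_1;U_2)\le\rho\log|\mathcal U|.\tag{3}$$

### 4.2 Labels and lists

Let $\Lambda_t$ be the vertex set of a regular simplex with $d_t$ unit vertices, centered at the origin. Place these simplices in mutually orthogonal spaces, and call the elements of $\Lambda=\bigcup_t\Lambda_t$ *labels*. Inner products of distinct labels are rational and nonpositive. A linear combination of labels vanishes exactly when its coefficients are constant on each simplex.

Define
$$\lambda_0=\frac{1+s}{\rho},\qquad \lambda_t=\frac{1-a_tb_t}{\rho(1-a_t)(1-b_t)}\quad(t\ge1).$$
With $\lambda=\max_t\lambda_t$, these satisfy
$$\rho\lambda\le1+3s\le2,\qquad \rho\lambda_t(1-a_t)\ge1,\qquad\rho\lambda_t(1-b_t)\ge1.\tag{4}$$
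Let $c(x,y)=\sum_t\lambda_t\langle x_t,y_t\rangle$, where $x_t$ is the component of $x$ in the span of $\Lambda_t$.

Consider any finite collection of independent cells. Let $f$ and $g$ be labels generated from it by encoders 1 and 2, possibly with private randomness. Their *score* is
$$J(f,g)=E\,c(f,g)-\frac2\rho\,|Ef|\,|Eg|-1.$$

A pair $(f_*,g_*)$ can be *extended* by a new cell of kind $t\ge1$ and a bijection $\ell:[d_t]\to\Lambda_t$. Each encoder applies $\ell$ to its observation of the new cell if that observation is not erased. Otherwise it outputs $f_*$ or $g_*$, respectively.

**Lemma 2** *The extended pair $(f,g)$ satisfies $Ef=a_tEf_*$, $Eg=b_tEg_*$ and $J(f,g)=a_tb_tJ(f_*,g_*)$.*

*Proof:* The vectors $\ell(S)$ and $\ell(S')$ have mean zero and are independent of $(f_*,g_*)$. This gives the means. It also shows that the events with exactly one erasure contribute nothing to $E\,c(f,g)$. Hence
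$$E\,c(f,g)=(1-a_t)(1-b_t)\rho\lambda_t+a_tb_tE\,c(f_*,g_*)=1+a_tb_t\big(E\,c(f_*,g_*)-1\big).\qquad\square$$

We define *list protocols* $(f_w,g_w)$ recursively. For the empty word, both encoders apply one bijection $[d_0]\to\Lambda_0$ to one cell of kind $0$. This has score $s$. A list protocol for $tw$ is a list protocol for $w$ extended by a cell of kind $t$. By Lemma 2,
$$Ef_w=Eg_w=0,\qquad J(f_w,g_w)=s\,a_wb_w.\tag{5}$$

The next theorem is the core of the paper. Only near-lists have positive score, and the permitted error shrinks with the probability of reaching the end of the list.

**Theorem 3** *Let $s$ be sufficiently small in terms of $N$ and $\rho$. If $J(f,g)>0$, then there are a word $w$ and a list protocol $(f_w,g_w)$ on some of the given cells such that*
$$J(f,g)\le s\,a_wb_w-\tfrac12\,b_w\Pr(f\ne f_w)-\tfrac12\,a_w\Pr(g\ne g_w).\tag{6}$$

*Proof:* See Appendix 2. □

### 4.3 Checking the word

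For a word $z$ over $\{1,2\}$, let $[z]=\sum_iz_is^i$. For $x\in\Lambda_t$ with $t\ge1$, put
$$m_1(x)=\frac{[\sigma_t]}{1-a_t},\qquad m_2(x)=\frac{[\tau_t]}{1-b_t}.$$
Put $m_1=m_2=0$ on $\Lambda_0$. Both functions take values in $[0,3s]$. Induction on $w$ gives $E\,m_1(f_w)=[\sigma_w]$ and $E\,m_2(g_w)=[\tau_w]$.

The input of the Turing machine enters only now. Let $\alpha=s^{|\sigma_{\rm in}|}$, $\beta=s^{|\tau_{\rm in}|}$ and
$$\theta(x,y)=[\sigma_{\rm in}]-[\tau_{\rm in}]+\alpha m_1(x)-\beta m_2(y).$$
Then $|\theta|\le1$ and
$$E\,\theta(f_w,g_w)=[\sigma_{\rm in}\sigma_w]-[\tau_{\rm in}\tau_w].\tag{7}$$

Let $R=2|\Lambda|+1$, and let $\theta_1,\dots,\theta_R$ be the rational-valued functions
$$\frac{\langle x,z\rangle}{\rho}\ \ (z\in\Lambda),\qquad\frac{\langle y,z\rangle}{\rho}\ \ (z\in\Lambda),\qquad\frac{4\,\theta(x,y)}{s\alpha\beta}.$$
On $\Lambda^2$, these functions and $c$ are bounded in absolute value by $M=\max\{2/\rho,\,4/(s\alpha\beta)\}$.

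Finally, we add an idle label, which separate codes will use. Let $\mathcal A=\Lambda\cup\{\varnothing\}$ and $K=24RM^2$. Set $\theta_r=0$ whenever an argument is $\varnothing$, and set
$$c(\varnothing,\varnothing)=1,\qquad c(x,\varnothing)=c(\varnothing,x)=-K\quad(x\in\Lambda).$$
For a random pair in $\mathcal A^2$, define
$$\Phi(A_1,A_2)=E\,c(A_1,A_2)-\sum_{r=1}^R\big(E\,\theta_r(A_1,A_2)\big)^2-1.$$

**Lemma 3**

*(a) Independent pairs have $\Phi\le0$. The pair $(\varnothing,\varnothing)$ has $\Phi=0$ and $E\theta_r=0$ for all $r$.*

*(b) If $w$ is a solution, then $(f_w,g_w)$ has $\Phi>0$ and $E\theta_r=0$ for all $r$.*

*(c) If a protocol on $m$ source symbols generates a pair with $\Phi>0$, then there is a solution of length at most $Nm$.*

*Proof:* See Appendix 3. □

Lemma 3 already shows that an exact form of non-interactive simulation is undecidable. For a fixed source and fixed output alphabets, one cannot decide whether some simulable law satisfies given rational linear equations together with one strict linear inequality.

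## 5 Channels with Input-Dependent Additive Noise

### 5.1 Channel construction

We now turn $\Phi$ into a mutual information. The ties in Section 4 are exact, so the noise entropy must be exactly affine in $c$ while all probabilities remain rational.

Fix a rational $\epsilon\in(0,1/(R+1)]$ and let $\gamma=\epsilon/(2K)$. Define functions from $\mathcal A^2$ to $[0,1]$ by
$$p_0=\tfrac12-\gamma c,\qquad p_r=\tfrac12+\frac{\theta_r}{2M}\quad(1\le r\le R).$$

The field $\mathbb F$ has additive group $\mathbb F_2^L\times\mathbb F_2^R$, where $L$ is chosen below. The first component of input $X_i$ is a data word $D_i$. The second determines a label $A_i$ through a fixed surjection $\mathbb F_2^R\to\mathcal A$. In each use, the channel acts as follows.

1. It draws a mode $T$, which takes each value in $\{0,\dots,R\}$ with probability $\epsilon$ and equals $\bot$ otherwise. It also draws an independent $\Xi$, uniform on $[0,1]$.
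2. If $T=\bot$, it sets $G=0$. Otherwise, $G$ is a nonzero binary vector that records $T$ and the set $\{(x,y)\in\mathcal A^2:\Xi<p_T(x,y)\}$. The law of $G$ does not depend on the inputs.
3. If $T=0$ and $\Xi<p_0(A_1,A_2)$, it lets $F$ be a fresh uniform bit. Otherwise $F=0$.
4. For $1\le r\le R$, it sets $B_r=\mathbf 1\{\Xi<p_r(A_1,A_2)\}$ if $T=r$. Otherwise $B_r$ is a fresh uniform bit.

The pair $(G,F)$ fits in $L_0$ bits, where $L_0$ depends only on $N$. Pad it with zeros to length $L$. The output is
$$Y=\big(D_1+D_2+(G,F),\ B_1,\dots,B_R\big).$$

The pmfs of $Z=Y-X_1-X_2$ are rational and computable from the input of the Turing machine. When $T=\bot$, the noise is uniform on $\{0\}\times\mathbb F_2^R$, whatever the inputs are.

Choose $L$ so that
$$\frac{L-L_0-R}{L+R}\ge1-\frac1{2\log|\mathcal U|}.\tag{8}$$
Then $\mathbb F$ depends only on $N$. Since $H(U_1),H(U_2)\ge1$ and $H_0\le2\log|\mathcal U|$, the right side of (8) is at least $\max\{H_1,H_2\}/H_0$.

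**Lemma 4** *Let $C=L-H(G)+R\epsilon-\epsilon/2+\epsilon\gamma$. Every protocol satisfies*
$$I(X_1,X_2;Y)\le C+\epsilon\gamma\,\Phi(A_1,A_2).\tag{9}$$
*Suppose also that $E\theta_r=0$ for all $r$, and that $D_1,D_2$ are uniform and independent of each other, of the sources and of the labels. Then the protocol's triple is at least $(C+\epsilon\gamma\Phi)\,h/H_0$.*

*Proof:* See Appendix 3. □

### 5.2 Undecidability of separation

**Theorem 4** *There are a finite alphabet $\mathcal U$ and a finite field $\mathbb F$ with the following property. For every $\epsilon_0>0$, there is a strictly positive rational source pmf on $\mathcal U^2$, with $I(U_1;U_2)<\epsilon_0$, for which the following problem is undecidable.*

*Given rational pmfs $q(\cdot|x_1,x_2)$ on $\mathbb F$, all within total variation distance $\epsilon_0$ of one fixed pmf, determine whether separation holds on the channel $Y=X_1+X_2+Z$.*

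*More precisely, the set of instances on which separation fails is recursively enumerable, and the halting problem reduces to it.*

*Proof:* Choose $\rho$ with $\rho\log|\mathcal U|<\epsilon_0$, then $s$, and then $\epsilon$ with $(R+1)\epsilon<\epsilon_0$. By (3) and Section 5.1, the source and the channels have the required form.

By Lemmas 3(a) and 4, every product input has $I(X_1,X_2;Y)\le C$. Idle labels with uniform data have a triple of at least $Ch/H_0$. Hence $r_S=C/H_0$.

If (2) has no solution, Lemmas 3(c) and 4 give $I(X_1,X_2;Y)\le C$ for every protocol. Thus $r_P=r_S$. If (2) has a solution, its list protocol with uniform data gives $r_P>C/H_0$, by Lemmas 3(b) and 4. By Theorem 1 and Lemma 1, separation fails exactly when the input of the Turing machine lies in $\mathcal L$.

For enumerability, note that $r_S$ is the maximum of a computable continuous function over mixtures of at most four product pmfs. It is therefore computable. Also, $r_P$ is approached from below by rational mixtures of rational protocols. So a search detects every case of $r_P>r_S$. □

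Undecidability alone does not exclude a test such as $r_C=r_S$, since equality of two such maxima may itself be hard to decide. The next corollary excludes these tests too.

Call a condition *finite-letter* if it is expressed by a first-order formula over the reals with $+$, $\times$, $<$, $\exp$ and real constants. This covers any finite logical combination of comparisons between entropy expressions, optimized over finitely many auxiliary variables with bounded alphabets.

**Corollary 1** *For the sources constructed in Theorem 4, no finite-letter condition on the pmfs $q(\cdot|x_1,x_2)$ over $\mathbb F$ is equivalent to separation.*

*Proof:* The real exponential field is o-minimal [22]. Hence, in any family of subsets of the line defined by one such formula, the number of connected components is bounded [23, Chapter 3].

Our channel is a semialgebraic function of $\alpha$, $\beta$ and $\xi=[\sigma_{\rm in}]-[\tau_{\rm in}]$. For machine inputs of length $n$, the parameters $\alpha$ and $\beta$ are fixed, and $\xi$ is strictly monotone in the lexicographic order of the input. Among inputs that begin with $1$, membership in $\mathcal L$ alternates in that order. The set of $\xi$ for which separation holds thus has at least $2^{n-2}$ components, which is unbounded. □

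**Corollary 2** *For the same sources, there is no computable function $m$ of the channel such that, whenever separation fails, protocols on $m$ source symbols already give $r(\mathcal T)>r_S$.*

*Proof:* On our channels, one of those protocols would have $I(X_1,X_2;Y)>C$. By (9) and Lemma 3(c), there would be a solution of length at most $Nm$. A finite search would then decide $\mathcal L$. □

## 6 Conclusions

For a two-user multiple access channel, we have reduced the optimality of separation to a question about a single channel use. When an optimal separate scheme has inputs of full support, that question has a single-letter answer. In general it has neither an algorithmic nor a finite-letter answer, even for a fixed source and a fixed finite field. Thus the input-independent channels of [1], on which separation always holds, can have undecidable families in every neighborhood.

Our construction needs large alphabets, and the gain from joint coding in it can be extremely small. Whether separation is decidable for binary sources and binary channels remains open.

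## Appendix 1

We first dispose of the case $r_S=0$. Here the triple of the uniform product pmf has a zero entry, so the channel ignores one of its inputs. Then $r_C=0$, and both theorems follow from the converse below. Elsewhere we assume $r_S>0$.

**Proof of Theorem 1:**
Separate coding gives $r_J\ge r_S$. For a reliable sequence of $(k,n)$ codes, Fano's inequality gives
$$kH_0-o(k)\le\sum_{i=1}^nI(X_{1i},X_{2i};Y_i),$$
$$kH_1-o(k)\le I(U_1^k;Y^n|U_2^k)\le\sum_{i=1}^nI(X_{1i};Y_i|X_{2i},U_2^k),$$
and the symmetric bound for $H_2$. Each channel use is a protocol on $k$ symbols. Hence $r_J\le r_P$.

Now suppose that $r_P>r_S$. Some finite mixture of protocols, each on at most $m$ symbols, has a triple $v\ge r'h$ with $r'>r_S$. By compactness, some mixture of product pmfs has a triple $v^*\ge r_Sh$. Choose $\delta\in(0,1)$ with $\delta m<r_S$, and then $r$ with
$$r_S<r<r_S+\delta(r'-r_S).$$

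Take $n$ large and $k=\lceil rn\rceil$. Use the first mixture on a fraction $\delta$ of the $n$ channel uses and the second on the rest, up to rounding. Since $\delta mn<k$, the protocols can be run on disjoint segments of the source block.

The channel uses are then independent, so their triples add. The total is $n(\delta v+(1-\delta)v^*)-O(1)$, which exceeds $kh$ in every coordinate. Applying (1) to blocks of $k$ source symbols and $n$ channel uses gives $r_J\ge r>r_S$. □

**Proof of Theorem 2:**
If the sources are independent, every protocol has the triple of a product pmf. If $r_C=r_S$, then $r_P=r_S$. In both cases separation holds by Theorem 1.

Conversely, suppose that the sources are dependent and separation holds. By Theorem 1, the convex hull of the protocol triples misses the open orthant $\{v>r_Sh\}$. So there is a nonzero $\mu=(\mu_0,\mu_1,\mu_2)\ge0$ with
$$\mu\cdot v\le r_S\,\mu\cdot h\quad\text{for every protocol triple }v.\tag{10}$$

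Let $v^*\ge r_Sh$ be the triple of the given optimal mixture. Each product pmf of positive weight in it attains equality in (10). Also, $v^*_i=r_SH_i$ whenever $\mu_i>0$. If both $\mu_1$ and $\mu_2$ were positive, we would have
$$r_SH_0\le v_0^*\le v_1^*+v_2^*=r_S(H_1+H_2).$$
This would force $I(U_1;U_2)=0$. We may therefore assume that $\mu_2=0$.

The function
$$\Psi(P)=\mu_0I(X_1,X_2;Y)+\mu_1I(X_1;Y|X_2)$$
is concave in the joint input pmf $P$. It is smooth at the full-support pmf $P^*=P_1\otimes P_2$ of the mixture. Let $e_1$ and $e_2$ be vectors with zero sum. Since $P^*$ is optimal among product pmfs, the derivative of $\Psi$ at $P^*$ vanishes along $e_1\otimes P_2$ and $P_1\otimes e_2$.

Choose mean-zero functions $\phi(U_1)$ and $\psi(U_2)$ with $E\phi\psi\ne0$. Scale $\psi$ so that $P_2+\psi(u_2)e_2$ is always a pmf. For small $\xi$ of either sign, draw $X_1$ from $P_1+\xi\phi(U_1)e_1$ and $X_2$ from $P_2+\psi(U_2)e_2$. The input pmf is
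$$P_\xi=P^*+\xi\,(E\phi\psi)\,e_1\otimes e_2.$$
Moreover,
$$I(X_1;Y|X_2)-I(X_1;Y|X_2,U_2)=I(U_2;Y|X_2)\le I(U_1;X_1)=O(\xi^2).$$
By (10), $\Psi(P_\xi)\le\Psi(P^*)+O(\xi^2)$. So the derivative also vanishes along $e_1\otimes e_2$.

These three families of directions span all directions with zero sum. By concavity, $P^*$ maximizes $\Psi$ over all joint pmfs. Since $\Psi(P^*)=r_S\,\mu\cdot h$ and $\mu\cdot h>0$, we get $r_C=r_S$. □

## Appendix 2

**Proof of Theorem 3:**
Write $d=d_N$ and $\|f\|^2=E|f|^2$. Constants in $O(\cdot)$ depend only on $N$ and $\rho$. In particular, they do not depend on the number of cells.

For a scalar or vector function $f$ of encoder 1's data, put
$$f_j=E[f|S_j]-Ef,\qquad f^{(1)}=\sum_jf_j,\qquad f^{(2)}=f-Ef-f^{(1)},$$
where $j$ runs over the cells. The terms $Ef$, $f_j$ and $f^{(2)}$ are mutually orthogonal. Define the same terms for encoder 2, using $S'_j$.

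Given the sequences $(S_j)$ and $(S'_j)$, the data of the two encoders are independent. In the orthogonal decomposition of a function of $(S'_j)$, conditioning on $(S_j)$ multiplies the part of degree $i$ by $\rho^i$ [24, Section 8.3]. Cauchy-Schwarz therefore gives
$$E\langle f,g\rangle\le|Ef||Eg|+\rho\|f^{(1)}\|\|g^{(1)}\|+\rho^2\|f^{(2)}\|\|g^{(2)}\|.\tag{11}$$

Now let $f$ and $g$ be label-valued, with $J(f,g)>0$.

**Step 1: Both encoders are nearly additive.**
Let $W=(\|f^{(1)}\|^2+\|g^{(1)}\|^2)/2$. Apply (11) to $f$ and to $g$ with its components scaled by the $\lambda_t$. Using (4), we get
$$E\,c(f,g)\le\frac2\rho|Ef||Eg|+(1+3s)\big(W+\rho(1-W)\big).$$
Since $J>0$, it follows that $(1-\rho)(1-W)<3s$. Hence
$$\|f-f^{(1)}\|^2\le7s,\qquad\|g-g^{(1)}\|^2\le7s.\tag{12}$$
In particular, $|Ef|^2,|Eg|^2\le7s$, and there is at least one cell.

**Step 2: Each encoder nearly depends on one cell.**
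Let $\kappa>0$ be the least length of a nonzero signed sum of at most $d$ labels. Every simplex has at least five vertices. So an equation $x+y=x'+y'$ between labels forces $x\in\{x',y'\}$.

Fix a set $\mathcal I$ of cells. Split encoder 1's underlying variables into two parts. The first consists of the symbols and erasures of the cells in $\mathcal I$. The second consists of everything else, including private randomness. Draw two independent copies of each part, and let $f^{00},f^{10},f^{01},f^{11}$ be the four resulting values of $f$.

Let $\xi$ be the difference between the two values of $\sum_{j\in\mathcal I}f_j$, and define $\zeta$ likewise for the other cells. Then $\xi$ and $\zeta$ are independent.

By (12), with probability $1-O(s)$ all four values of $f$ are within $\kappa/8$ of the corresponding values of $f^{(1)}$. On this event, the following hold.

- The vector $f^{00}+f^{11}-f^{10}-f^{01}$ has length at most $\kappa/2$, so it is zero. Hence $f^{00}=f^{10}$ or $f^{00}=f^{01}$.
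- We have $f^{00}\ne f^{10}$ exactly when $|\xi|>\kappa/2$, and $f^{00}\ne f^{01}$ exactly when $|\zeta|>\kappa/2$.

By independence, $\Pr(|\xi|>\kappa/2)\Pr(|\zeta|>\kappa/2)=O(s)$. Therefore
$$\Pr(f^{00}\ne f^{10})\Pr(f^{00}\ne f^{01})=O(s).$$
Also $E\langle f^{00}-f^{10},\xi\rangle=\|\xi\|^2$, which gives
$$2\sum_{j\in\mathcal I}\|f_j\|^2=\|\xi\|^2\le\|f^{00}-f^{10}\|^2\le4\Pr(f^{00}\ne f^{10}).$$
The same bound holds for the other cells. Multiplying the two bounds and averaging over a uniformly random $\mathcal I$ yields
$$\sum_{i\ne j}\|f_i\|^2\|f_j\|^2=O(s).$$
Since $\sum_j\|f_j\|^2\ge1-7s$, some cell $j$ has $\|f_j\|^2\ge1-O(s)$. Equivalently, $\|f-f_j\|^2=O(s)$.

**Step 3: The encoders use the same cell and the same bijection.**
Let cell $j$ have kind $t$. For $i\in[d_t]$, let $\ell(i)$ be a label nearest to $f_j(i)$. Then $|f-\ell(S_j)|\le2|f-f_j|$, and so
$$\Pr(f\ne\ell(S_j))=O(s).$$
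It follows that $|\sum_i\ell(i)|=O(\sqrt s)$. For small $s$ this is less than $\kappa$, so the sum is zero.

The multiset of values of $\ell$ is therefore a union of whole simplices. The $d_t$ are distinct and lie in $[d_0,2d_0)$, so this union is a single copy of $\Lambda_t$. Thus $\ell$ is a bijection onto $\Lambda_t$.

The same argument for $g$ gives a cell $j'$ and a bijection $\ell'$. Since $E\,c(f,g)>1$,
$$E\,c\big(\ell(S_j),\ell'(S'_{j'})\big)\ge1-O(s).$$
The left side is zero if $j\ne j'$. It is at most $(1+3s)(1-1/d)$ if $j=j'$ and $\ell\ne\ell'$. For small $s$, we conclude that $j=j'$ and $\ell=\ell'$.

**Step 4: Deviations on that cell have a linear cost.**
Let $\tilde f$ equal $\ell(V_j)$ when $V_j$ is not erased, and $f$ otherwise. Define $\tilde g$ likewise. Put
$$\Delta=f-\tilde f,\quad\Delta'=g-\tilde g,\quad\delta_1=\Pr(\Delta\ne0),\quad\delta_2=\Pr(\Delta'\ne0).$$
By Step 3, $\delta_1,\delta_2=O(s)$. We claim that
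$$J(f,g)\le J(\tilde f,\tilde g)-\tfrac12(\delta_1+\delta_2).\tag{13}$$

Condition on encoder 1's data, with $V_j=i$ not erased. The conditional mean of $\tilde g$ is $(1-b_t)\rho\,\ell(i)+b_tz$ for some $|z|\le1$. Any label $x\ne\ell(i)$ has $c(x-\ell(i),\ell(i))\le-\lambda_t$. By (4),
$$E\,c(\Delta,\tilde g)\le\delta_1\big(-\rho\lambda_t(1-b_t)+2\lambda b_t\big)\le-(1-O(s))\,\delta_1.\tag{14}$$
Symmetrically, $E\,c(\tilde f,\Delta')\le-(1-O(s))\,\delta_2$.

For the cross term, let $\phi=\mathbf 1\{\Delta\ne0\}$ and $\psi=\mathbf 1\{\Delta'\ne0\}$. The $\phi_j$ are independent, have mean zero, and satisfy $\phi_j^2\le d\,\|\phi_j\|^2$. Expanding the fourth power gives $E(\phi^{(1)})^4\le d\,\|\phi^{(1)}\|^4$. By Hölder's inequality,
$$\|\phi^{(1)}\|^2=E\,\phi\,\phi^{(1)}\le\delta_1^{3/4}d^{1/4}\|\phi^{(1)}\|.$$
So $\|\phi^{(1)}\|\le d^{1/4}\delta_1^{3/4}$, and similarly for $\psi$. Now (11) gives
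$$E\phi\psi\le\big(\rho^2+O(\sqrt s)\big)\sqrt{\delta_1\delta_2}.$$
Since $\lambda\le2/\rho$ and $\rho\le1/16$,
$$E\,c(\Delta,\Delta')\le4\lambda\,E\phi\psi\le\big(\tfrac14+O(\sqrt s)\big)(\delta_1+\delta_2).\tag{15}$$

Finally, $|E\tilde f|,|E\tilde g|\le s$, $|E\Delta|\le2\delta_1$ and $|E\Delta'|\le2\delta_2$. Hence
$$|Ef||Eg|\ge|E\tilde f||E\tilde g|-2s(\delta_1+\delta_2).\tag{16}$$
Combining (14), its symmetric form, (15) and (16) proves (13) for small $s$.

**Step 5: Induction on the number of cells.**
If $t=0$, then $(\tilde f,\tilde g)$ is a list protocol for the empty word, and (13) is (6).

If $t\ge1$, let $f_*$ and $g_*$ be the rules that the encoders follow when their observation of cell $j$ is erased. These rules use only the remaining cells, and $(\tilde f,\tilde g)$ is their extension. By (13) and Lemma 2,
$$0<J(f,g)\le a_tb_t\,J(f_*,g_*)-\tfrac12(\delta_1+\delta_2).\tag{17}$$
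So $J(f_*,g_*)>0$, and by induction $(f_*,g_*)$ satisfies (6) for some list protocol $(f_w,g_w)$. Extend that protocol by cell $j$ and $\ell$. Then
$$\Pr(f\ne f_{tw})=\delta_1+a_t\Pr(f_*\ne f_w),\qquad\Pr(g\ne g_{tw})=\delta_2+b_t\Pr(g_*\ne g_w).$$
Substituting (6) for $(f_*,g_*)$ into (17), and using $a_{tw},b_{tw}\le1$, gives (6) for $(f,g)$ and the word $tw$. □

## Appendix 3

**Proof of Lemma 3:**
Part (b) follows from (5) and (7). The statement about $(\varnothing,\varnothing)$ is immediate.

For the rest, we first remove any mixing of idle and other labels. Let $(A_1,A_2)$ be independent, or generated by a protocol. Put $\nu_i=\Pr(A_i=\varnothing)$ and $\nu=\nu_1+\nu_2$. Let $\pi$ be the probability that exactly one label is idle. By (11), or by independence, the two idle indicators have correlation coefficient at most $\rho$. Hence
$$\pi\ge(1-\rho)\big(\nu_1(1-\nu_2)+\nu_2(1-\nu_1)\big)\ge\tfrac14\min\{\nu,2-\nu\}.$$

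If $\nu\le1$, let each encoder replace $\varnothing$ by a fixed element of $\Lambda$. Otherwise, let both always output $\varnothing$. The pair changes with probability at most $4\pi$. The change removes the term $-K\pi$ from $\Phi$, and alters the other terms by at most
$$4\pi(2M+4RM^2)\le K\pi.$$
So $\Phi$ does not decrease. Independence and the number of source symbols are preserved. It thus suffices to treat pairs $(f,g)$ with values in $\Lambda$.

For a regular simplex, $\sum_{z\in\Lambda_t}\langle v,z\rangle^2=\frac{d_t}{d_t-1}|v_t|^2$. The first $R-1$ squares in $\Phi$ therefore sum to at least
$$\frac{|Ef|^2+|Eg|^2}{\rho^2}\ge\frac2\rho|Ef||Eg|.$$
Consequently,
$$\Phi(f,g)\le J(f,g)-\Big(\frac{4\,E\theta(f,g)}{s\alpha\beta}\Big)^2.\tag{18}$$
For independent $f$ and $g$, we have $E\,c(f,g)\le\lambda|Ef||Eg|$, so $J\le-1$. This proves (a).

For (c), suppose that $\Phi(f,g)>0$. Then $J(f,g)>0$. Theorem 3 gives a word $w$ of length at most $Nm$ with
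$$J(f,g)\le s\,a_wb_w,\qquad\Pr(f\ne f_w)<2s\,a_w,\qquad\Pr(g\ne g_w)<2s\,b_w.$$

Let $n_0$ be the length of the shorter of $\sigma_{\rm in}\sigma_w$ and $\tau_{\rm in}\tau_w$. Then $s^{n_0}=\max\{\alpha a_w,\beta b_w\}$. Since $m_1$ and $m_2$ take values in $[0,3s]$,
$$|E\theta(f,g)-E\theta(f_w,g_w)|\le12s^{n_0+2}\le\tfrac14s^{n_0+1}.$$

Suppose that $w$ is not a solution. Padded with zeros, the two words first differ at a position no later than $n_0+1$. By (7),
$$|E\theta(f_w,g_w)|\ge s^{n_0+1}\Big(1-\frac{2s}{1-s}\Big)\ge\tfrac12s^{n_0+1}.$$
Thus $|E\theta(f,g)|\ge s^{n_0+1}/4$. The square in (18) is then at least
$$\frac{s^{2n_0}}{(\alpha\beta)^2}\ge a_wb_w\ge J(f,g).$$
This contradicts $\Phi>0$, so $w$ is a solution. □

**Proof of Lemma 4:**
Given the inputs, $Y$ and $(G,F,B)$ determine each other. Given also $G$, the only remaining randomness is in the fresh uniform bits. Counting them gives
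$$H(Y|X_1,X_2)=H(G)+\epsilon\,Ep_0(A_1,A_2)+R(1-\epsilon).\tag{19}$$

Next, $\Pr(B_r=1)=\frac12+\frac{\epsilon}{2M}E\theta_r$. A bit with mean $(1+x)/2$ has entropy at most $1-x^2/2$. Hence
$$H(Y)\le L+R-\frac{\epsilon^2}{2M^2}\sum_r(E\theta_r)^2.\tag{20}$$
Subtract (19) from (20) and use $\epsilon^2/(2M^2)\ge\epsilon\gamma$. This gives (9).

Under the additional assumptions, $B$ is uniform given each value of $T$. The first component of $Y$ is uniform and independent of $B$. So $H(Y)=L+R$, and equality holds in (9).

Since $D_1$ is uniform and independent of $(X_2,U_2^m)$ and of the noise, we also have $H(Y|X_2,U_2^m)\ge L$. By (8),
$$I(X_1;Y|X_2,U_2^m)\ge L-L_0-R\ge\frac{H_1}{H_0}(L+R)\ge\frac{H_1}{H_0}\,I(X_1,X_2;Y).$$
The third entry of the triple is bounded in the same way. □
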